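# A Two-Coin Proof of Regret Transfer for Causal Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal-target-based learning to defer (CTLD), proposed by Li et al., fits action and deferral probabilities to a target built from bounds on potential outcomes. Its main theorem bounds excess regret by $U_{\max}/\sqrt2$ times the square root of the excess surrogate risk. We show that this statement, read with the policy value and argmax rule of that paper's main text, is false for every finite constant. It therefore cannot be proved at full strength under that reading. We give a short, self-contained proof of two corrected versions: one for sampled decisions and any bounded regret, and one for argmax decisions and regret measured by the target. Both keep the original constant when the deferral weight satisfies $\lambda\ge1$, and both follow from one inequality about a pair of coins. The same inequality bounds the causal regret of the argmax policy under a margin condition.

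## Introduction

When treatment records are confounded, a learned policy may be unable to tell which action is better, and it can be safer to pass the case to an expert. CTLD (Li et al.) turns interval bounds on potential outcomes into a soft target for acting and deferring, and fits a score function $g$ to that target by cross-entropy. The procedure is justified by its Theorem 1, which asserts that for every $g$,

$$
\mathbb E[\mathrm{Reg}_X(\pi_g)]-\mathbb E[\mathrm{Reg}_X(\pi^*)]\le \frac{U_{\max}}{\sqrt2}\sqrt{R(g)-R^*}. \tag{1}
$$

Here $R$ is the surrogate risk, $R^*$ is its infimum, and $\pi^*$ is the oracle policy determined by the target.

However, the main text of Li et al. gives no formula for $\mathrm{Reg}_X$ or $U_{\max}$, and their appendix was not available to us. The text describes regret as the performance gap to the optimal policy and derives policies by argmax. Under this reading, (1) fails. Where the target nearly ties acting and deferring, a tiny prediction error reverses the decision, although the two decisions can have quite different values.

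We therefore treat the regret function as a parameter and ask when (1) holds. Our proof views the two predicted probabilities as the biases of two independent coins. The surrogate risk controls the mean of every bounded function of these coins, and each regret bound comes from choosing one such function.

We make three contributions:

- We prove (1) from first principles for sampled decisions with any bounded regret, and for argmax decisions with target regret. For $\lambda<1$ the bound acquires a factor $\lambda^{-1/2}$, and dependence on $\lambda$ is unavoidable.
- We disprove (1) for argmax decisions with causal regret. The counterexample uses exact sharp bounds and also covers worst-case regret.
- We give a replacement bound for argmax decisions. Under a linear margin condition its exponent is $1/3$, which the counterexample shows to be optimal.

## Related Work

**Regret Transfer for Learning to Defer.** Mozannar and Sontag (2020) introduced a consistent surrogate for deferral. Cao et al. (2023, Theorem 3) used Pinsker's inequality to prove a square-root bound for the asymmetric softmax that CTLD adopts. Montreuil et al. (2026, Theorem 10) obtained the constant $\max\{\sqrt2,\sqrt{2J/\lambda}\}$ for a decoupled loss with $J$ experts. Up to normalization, our Theorem 1(ii) is the two-class, one-expert case of these bounds, so its statement is not new.

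**Divergence and Margin Inequalities.** Our analytic step is a known proof of Pinsker's inequality, which integrates a chi-squared divergence along a mixture path (Nishiyama and Sason 2020, Corollary 1 and Proposition 1). We carry it out in full on four points. The simplification we offer is the reduction to that step. It needs no separate error bound for each output, no comparison of acting and deferring case by case, and no data-processing inequality. Our margin bound follows the standard argument for plug-in classifiers (Audibert and Tsybakov 2007).

**Deferral under Hidden Confounding.** The intervals used by CTLD are the sharp bounds of Dorn and Guo (2023) for the marginal sensitivity model of Tan (2006). Its model of the expert follows Ghoummaid and Shalit (2024). We use none of the propositions of Li et al., and we cannot compare our proof line by line with the one in their appendix.

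## Our Method

### Problem Setup

Let $X$ be the covariates, $A\in\{0,1\}$ the expert's action, and $Y=Y(A)$ the outcome. The possible decisions are $0$, $1$ and deferral $\perp$, with values

$$
v(x,a)=\mathbb E[Y(a)\mid X=x],\qquad v(x,\perp)=\mathbb E[Y\mid X=x].
$$

A policy has value $V(\pi)=\mathbb E[v(X,\pi(X))]$. All functions are assumed measurable. We write $\sigma(u)=1/(1+e^{-u})$, $\operatorname{logit}=\sigma^{-1}$ and $0\log0=0$.

**Target.** Let $I_a(x)$ be the interval bound for $v(x,a)$, with midpoint $c_a(x)$, and let $U(x)=|I_0\cup I_1|>0$. The CTLD target is

$$
p_1=\sigma\!\left(\frac{2(c_1-c_0)}{U}\right),\qquad p_0=1-p_1,\qquad p_\perp=\frac{|I_0\cap I_1|}{U}.
$$

Our upper bounds use only that $p_1,p_\perp\in[0,1]$, so they also apply to a fixed estimated target.

**Surrogate Risk.** For scores $g=(g_0,g_1,g_\perp)$, the asymmetric softmax simplifies to

$$
q_1=\sigma(g_1-g_0),\qquad q_0=1-q_1,\qquad q_\perp=\sigma\big(g_\perp-\min\{g_0,g_1\}\big). \tag{2}
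$$

With $\ell(a,b)=-a\log b-(1-a)\log(1-b)$ and a weight $\lambda>0$, the risk is

$$
R(g)=\mathbb E[\ell(p_1,q_1)+\lambda\,\ell(p_\perp,q_\perp)].
$$

We put $R^*=\inf_gR(g)$, $\mathcal E(g)=R(g)-R^*$ and $\lambda_0=\min\{1,\lambda\}$.

**Regret.** A regret function assigns a number $r(x,j)$ to each decision $j$. Let $\mathrm{Reg}_x(\pi)$ be the mean of $r(x,\cdot)$ under the decision of $\pi$ at $x$, and let

$$
G(\pi,\pi')=\mathbb E[\mathrm{Reg}_X(\pi)]-\mathbb E[\mathrm{Reg}_X(\pi')].
$$

Two examples are the *causal regret* and the *target regret*:

$$
r_{\rm c}(x,j)=\max_kv(x,k)-v(x,j),\qquad r_{\rm t}(x,j)=\frac{U(x)}2\Big(\max_kp_k(x)-p_j(x)\Big).
$$

For causal regret, $G(\pi,\pi')=V(\pi')-V(\pi)$. The factor $U/2$ in target regret is our own normalization, chosen to match the constant in (1).

### The Two-Coin Construction

The vectors $p$ and $q$ are not distributions on three decisions, because their coordinates need not sum to one. Each does define a distribution on four points.

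**Definition 1 (Two-Coin Laws).** *Let $P_x$ be the law of independent Bernoulli variables $(B,D)$ with means $(p_1(x),p_\perp(x))$. Define $Q_x$ in the same way from $q$. For $f:\mathcal X\times\{0,1\}^2\to[-1,1]$, put*

$$
\Delta_f(x)=\sum_{\omega\in\{0,1\}^2}\big(Q_x(\omega)-P_x(\omega)\big)f(x,\omega).
$$

**Sampled Policies.** Toss the coins, defer if $D=1$, and otherwise take action $B$. This gives the policy $\rho_g$ under $Q_x$ and the oracle $\rho^*$ under $P_x$.

**Argmax Policies.** Let $\pi_g(x)=\arg\max_jq_j(x)$ and $\pi^*(x)=\arg\max_jp_j(x)$, with ties broken in a fixed order. The first is the rule in Equation (10) of Li et al.

### An Illustrative Comparison

One model will serve for all our counterexamples. Let $X\in(0,1)$, $A\sim\mathrm{Bernoulli}(1/2)$ and $N\sim\mathrm{Unif}[-2,2]$ be independent, and set

$$
Y(a)=aX+N,\qquad \Lambda=3. \tag{3}
$$

Outcomes are bounded, and the marginal sensitivity model holds with parameter $\Lambda$. As computed in Appendix B, the sharp bounds are $I_a=[ax-\frac12,ax+\frac12]$, so

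$$
U=1+x,\qquad p_1=\sigma\!\left(\frac{2x}{1+x}\right),\qquad p_\perp=\frac{1-x}{1+x}. \tag{4}
$$

The decisions $0,1,\perp$ have values $0,x,x/2$.

Take $X\equiv0.26$ and $\lambda=1$, so that $p_1\approx0.602$ and $p_\perp\approx0.587$. Predict $p_1$ exactly and raise the deferral logit by $0.1$, giving $q_\perp\approx0.611$. Then $\mathcal E(g)\le1/800$ by (7) below. With $U_{\max}=1.26$, the right side of (1) is at most $0.0315$.

**Argmax Decisions.** The oracle treats and the model defers. The loss in value is $0.13$, which violates (1).

**Sampled Decisions.** The deferral probability moves by about $0.024$. The loss in value is below $0.001$, in agreement with (1).

## Theoretical Guarantees

We first identify the excess risk and show that it controls every bounded function of the coins (Propositions 1 and 2). The **regret-transfer bound** follows by substitution (Theorem 1). We then show that it fails for argmax decisions with causal regret (Theorem 2), and give a **margin bound** for that case (Theorem 3).

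**Assumption 1 (Bounded Regret).** *There is a constant $U_{\max}\in(0,\infty)$ such that $0\le r(x,j)\le U_{\max}$ for all $x$ and $j$.*

For causal regret, $U_{\max}=2C_Y$ is admissible whenever the potential outcomes are bounded in absolute value by $C_Y$. With exact sharp bounds, one may instead take the supremum of the length of the convex hull of $I_0\cup I_1$. Indeed, $I_a$ contains $v(x,a)$. It also contains $\mathbb E[Y\mid X=x,A=a]$, because the sensitivity model permits the absence of confounding, and $v(x,\perp)$ is a weighted average of these two conditional means. When the intervals intersect, the hull has length $U(x)$.

**Proposition 1 (Excess Risk).** *Let $\mathrm{kl}(a,b)=\ell(a,b)-\ell(a,a)$. Then $\mathrm{kl}\ge0$, and*

$$
\mathcal E(g)=\mathbb E[\mathrm{kl}(p_1,q_1)+\lambda\,\mathrm{kl}(p_\perp,q_\perp)].
$$

**Proposition 2 (Two-Coin Inequality).** *For every $g$ and every $f$ with $|f|\le1$,*

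$$
\mathbb E[\Delta_f(X)^2]\le 2\,\mathcal E(g)/\lambda_0.
$$

Both are proved in Appendix A. The function $f$ may depend on $g$, which lets one inequality serve both kinds of policy.

**Theorem 1 (Regret-Transfer Bound).** *Let $g$ be any score function, and let $G$ denote either of the following:*

*(i) $G(\rho_g,\rho^*)$, for any regret satisfying Assumption 1;*

*(ii) $G(\pi_g,\pi^*)$, for target regret with $U(x)\le U_{\max}$.*

*Then*

$$
G\le\frac{U_{\max}}{\sqrt{2\lambda_0}}\sqrt{R(g)-R^*}.
$$

*For $\lambda\ge1$, this is the bound (1) with its original constant.*

The proof is in Appendix A. Part (i) includes the true causal regret. Appendix B shows that its constant is optimal over bounded regrets for each $\lambda\le1$, and that neither part holds with a constant independent of $\lambda$. It also shows that for disjoint intervals, the length of the union cannot replace that of the hull in part (i).

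The remaining combination is argmax decisions with causal regret. In model (3), there is a unique $x_0$ with $p_1(x_0)=p_\perp(x_0)$, and it lies in $(1/5,1/3)$.

**Theorem 2 (Failure for Argmax Decisions).** *In model (3), let $X\sim\mathrm{Unif}[1/5,1/2]$ and fix $\lambda>0$. Let $r$ be any bounded regret for which $\kappa(x)=r(x,\perp)-r(x,1)$ is continuous and nonzero at $x_0$. Then there are $c>0$ and scores $g_\varepsilon$ such that $0<\mathcal E(g_\varepsilon)\to0$ as $\varepsilon\downarrow0$ and, for all small $\varepsilon$,*

$$
G(\pi_{g_\varepsilon},\pi^*)\ge c\,\mathcal E(g_\varepsilon)^{1/3}.
$$

*Hence (1) fails for every finite $U_{\max}$. This applies to causal regret and to its worst case over $(v(x,0),v(x,1))\in I_0\times I_1$.*

The proof is in Appendix B. The conclusion depends little on how the missing definition of regret is filled in. In this model, a continuous regret can satisfy (1) for argmax decisions only if it ties treating and deferring at the point where the target does.

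Such ties are the only obstacle. Let $m(x)$ be the largest coordinate of $p(x)$ minus the second largest.

**Theorem 3 (Margin Bound).** *Under Assumption 1, for every $g$ and $\gamma>0$,*

$$
G(\pi_g,\pi^*)\le U_{\max}\left(\Pr[m(X)\le\gamma]+\frac{2\,\mathcal E(g)}{\lambda_0\gamma^2}\right).
$$

*If there are $C,\alpha>0$ with $\Pr[m(X)\le\gamma]\le C\gamma^\alpha$ for all $\gamma>0$, then*

$$
G(\pi_g,\pi^*)\le U_{\max}\,(C+2/\lambda_0)\,\mathcal E(g)^{\alpha/(\alpha+2)}.
$$

The proof is in Appendix B. This bound applies to the policy that CTLD deploys and to its true value. The model of Theorem 2 satisfies the margin condition with $\alpha=1$, so the exponent $1/3$ cannot be improved in that case.

## Conclusion

The CTLD regret-transfer bound is false when read with argmax decisions and causal regret. For $\lambda\ge1$, it holds with its original constant if decisions are sampled or if regret is measured by the target, and one inequality on four points proves both versions. Keeping both the argmax rule and causal regret requires a weaker conclusion, such as the margin bound given here.

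## References

Audibert, J.-Y.; and Tsybakov, A. B. 2007. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2): 608–633.

Cao, Y.; Mozannar, H.; Feng, L.; Wei, H.; and An, B. 2023. In defense of softmax parametrization for calibrated and consistent learning to defer. *Advances in Neural Information Processing Systems*, 36: 38485–38503.

Dorn, J.; and Guo, K. 2023. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118(544): 2645–2657.

Ghoummaid, M.; and Shalit, U. 2024. When to act and when to ask: policy learning with deferral under hidden confounding. *Advances in Neural Information Processing Systems*, 37: 56108–56135.

Li, Y.; Liu, L.; Wang, X.; Mao, Z.; Wu, J.; and Bao, W. n.d. A causal target for learning to defer under hidden confounding. Main text.

Montreuil, Y.; Carlier, A.; Ng, L. X.; and Ooi, W. T. 2026. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414.

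Mozannar, H.; and Sontag, D. 2020. Consistent estimators for learning to defer to an expert. In *International Conference on Machine Learning*, 7076–7087. PMLR.

Nishiyama, T.; and Sason, I. 2020. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22(5): 563.

Tan, Z. 2006. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101(476): 1619–1637.

## Appendix A: Proof of the Regret-Transfer Bound

**Proof of Proposition 1.** The inequality $\log z\le z-1$ gives $\mathrm{kl}\ge0$. By (2), any $(q_1,q_\perp)\in(0,1)^2$ is produced by the scores

$$
\big(0,\ \operatorname{logit}q_1,\ \operatorname{logit}q_\perp+\min\{0,\operatorname{logit}q_1\}\big).
$$

Choosing $q_j=(1-\eta)p_j+\eta/2$ makes both $\mathrm{kl}$ terms at most $-\log(1-\eta)$, uniformly in $x$. Letting $\eta\downarrow0$ gives $R^*=\mathbb E[\ell(p_1,p_1)+\lambda\ell(p_\perp,p_\perp)]$. Subtract this from $R(g)$. ∎

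**Proof of Proposition 2.** Fix $x$, and put $\delta=Q-P$ and $M_t=P+t\delta$. For $0<t\le1$, $M_t$ is a strictly positive probability vector, so Cauchy–Schwarz gives

$$
\Delta_f^2\le\Big(\sum M_tf^2\Big)\Big(\sum\frac{\delta^2}{M_t}\Big)\le\sum\frac{\delta^2}{M_t}.
$$

Multiply by $t$ and integrate, using $t\delta=M_t-P$ and $\sum\delta=0$:

$$
\frac{\Delta_f^2}{2}\le\int_0^1\sum\frac{t\delta^2}{M_t}\,dt=-\int_0^1\sum\frac{P\delta}{M_t}\,dt=\sum P\log\frac PQ .
$$

Terms with $P=0$ vanish in the last two sums. The coins are independent, so the last sum equals $\mathrm{kl}(p_1,q_1)+\mathrm{kl}(p_\perp,q_\perp)$. By Proposition 1, its expectation is at most $\mathcal E(g)/\lambda_0$. ∎

**Proof of Theorem 1.** It suffices to find $f$ with $|f|\le1$ and $G\le\frac{U_{\max}}2\mathbb E[\Delta_f]$, since Proposition 2 then gives

$$
G\le\frac{U_{\max}}2\sqrt{\mathbb E[\Delta_f^2]}\le\frac{U_{\max}}{\sqrt{2\lambda_0}}\sqrt{\mathcal E(g)}.
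$$

For (i), let $j(B,D)$ be the sampled decision and take $f=2r(x,j(B,D))/U_{\max}-1$. Then $G=\frac{U_{\max}}2\mathbb E[\Delta_f]$.

For (ii), let $(Z_0,Z_1,Z_\perp)=(1-B,B,D)$, which has mean $p$ under $P$ and mean $q$ under $Q$. Take $f=Z_{\pi_g(x)}-Z_{\pi^*(x)}$. Since $\pi_g$ maximizes $q$ and $\pi^*$ maximizes $p$,

$$
\Delta_f=(q_{\pi_g}-q_{\pi^*})+(p_{\pi^*}-p_{\pi_g})\ \ge\ p_{\pi^*}-p_{\pi_g}\ \ge\ 0. \tag{5}
$$

Hence $G=\mathbb E[\frac U2(p_{\pi^*}-p_{\pi_g})]\le\frac{U_{\max}}2\mathbb E[\Delta_f]$. ∎

## Appendix B: Counterexamples and the Margin Bound

**Sharp Bounds in Model (3).** With propensity $1/2$ and $\Lambda=3$, the sharp upper bound (Li et al., Definition 1) is a reweighted mean of the observed outcome in arm $a$. The weight is $(1+\Lambda)/2=2$ on the top quarter of the distribution and $(1+\Lambda^{-1})/2=2/3$ on the rest. These weights average to one, and $\mathbb E[N\mathbf 1\{N>1\}]=3/8=-\mathbb E[N\mathbf 1\{N\le1\}]$. The upper bound is therefore

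$$
ax+2\cdot\tfrac38-\tfrac23\cdot\tfrac38=ax+\tfrac12 .
$$

By symmetry the lower bound is $ax-\frac12$, and (4) follows.

**Proof of Theorem 2.** By (4),

$$
h(x):=\operatorname{logit}p_1-\operatorname{logit}p_\perp=\frac{2x}{1+x}+\log\frac{2x}{1-x}. \tag{6}
$$

This function is smooth with $h'>0$. Since $h(1/5)=1/3-\log2<0$ and $h(1/3)=1/2$, it has a unique zero $x_0\in(1/5,1/3)$. Also $p_1>p_0$ everywhere, so $\pi^*$ treats where $h>0$ and defers where $h<0$.

Let $s\in\{-1,1\}$ be the sign of $\kappa(x_0)$, and define

$$
S_\varepsilon=\{x:0<s\,h(x)<\varepsilon\},\qquad g_\varepsilon=\big(0,\ \operatorname{logit}p_1,\ \operatorname{logit}p_\perp+s\varepsilon\mathbf 1_{S_\varepsilon}\big).
$$

The interval $S_\varepsilon$ shrinks to $x_0$, and $\Pr[X\in S_\varepsilon]\sim\frac{10}{3}\varepsilon/h'(x_0)$.

Because $\operatorname{logit}p_1>0$, (2) gives $q_1=p_1$ and $\operatorname{logit}q_1-\operatorname{logit}q_\perp=h-s\varepsilon\mathbf 1_{S_\varepsilon}$. Thus $\pi_{g_\varepsilon}$ agrees with $\pi^*$ outside $S_\varepsilon$ and exchanges treating with deferring on $S_\varepsilon$. By continuity of $\kappa$ at $x_0$,

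$$
G(\pi_{g_\varepsilon},\pi^*)=\mathbb E[s\,\kappa(X)\mathbf 1_{S_\varepsilon}(X)]\sim\frac{10\,|\kappa(x_0)|}{3\,h'(x_0)}\,\varepsilon .
$$

For $a\in(0,1)$, the function $u\mapsto\ell(a,\sigma(u))=\log(1+e^u)-au$ has zero derivative at $\operatorname{logit}a$, and its second derivative lies in $(0,1/4]$. Taylor's theorem gives

$$
0<\mathrm{kl}\big(a,\sigma(\operatorname{logit}a\pm\varepsilon)\big)\le\varepsilon^2/8. \tag{7}
$$

By Proposition 1, $0<\mathcal E(g_\varepsilon)\le\lambda\varepsilon^2\Pr[X\in S_\varepsilon]/8=O(\varepsilon^3)$. This proves the lower bound, and so $G/\sqrt{\mathcal E(g_\varepsilon)}\to\infty$.

Finally, causal regret has $\kappa(x)=x/2$. Its worst case over $I_0\times I_1$ has $r(x,1)=1-x$ and $r(x,\perp)=(1+x)/2$, so $\kappa(x)=(3x-1)/2$. Both are continuous and nonzero at $x_0$. ∎

Changing the oracle does not rescue the argmax rule. At $X\equiv1/5$, exact scores have zero excess risk and defer, for a value of $1/10$. Both the sampled oracle and the value-maximizing policy earn strictly more.

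**Proof of Theorem 3.** Take $f$ as in (5). Wherever $\pi_g\ne\pi^*$, we have $m\le p_{\pi^*}-p_{\pi_g}\le\Delta_f$. Markov's inequality and Proposition 2 give

$$
\Pr[\pi_g\ne\pi^*]\le\Pr[m\le\gamma]+\Pr[\Delta_f>\gamma]\le\Pr[m\le\gamma]+\frac{2\,\mathcal E(g)}{\lambda_0\gamma^2}.
$$

The first claim follows from $G(\pi_g,\pi^*)\le U_{\max}\Pr[\pi_g\ne\pi^*]$. For the second, take $\gamma=\mathcal E(g)^{1/(\alpha+2)}$. If $\mathcal E(g)=0$, let $\gamma\downarrow0$ instead, and if $\mathcal E(g)=\infty$ there is nothing to prove. ∎

In the model of Theorem 2, $m\ge\min\{p_1-p_0,\,|p_1-p_\perp|\}$. On $[1/5,1/2]$, the first term is bounded away from zero, and $(p_1-p_\perp)'\ge2/(1+x)^2\ge8/9$. Hence the margin condition holds with $\alpha=1$.

**Dependence on $\lambda$.** In model (3), take $X\equiv1/3$, so that $p_\perp=1/2$ and $p_1=\sigma(1/2)\in(1/2,3/4)$. Let $q_1=p_1$ and $q_\perp=1/2+\varepsilon$, where $0<\varepsilon<1/2$. Then

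$$
\mathcal E(g)=-\tfrac\lambda2\log(1-4\varepsilon^2).
$$

For the regret $r(x,\cdot)=(0,0,U_{\max})$, we have $G(\rho_g,\rho^*)=U_{\max}\varepsilon$. So $G/\sqrt{\mathcal E(g)}\to U_{\max}/\sqrt{2\lambda}$ as $\varepsilon\downarrow0$, and the constant in Theorem 1(i) is optimal for $\lambda\le1$.

Now fix $\varepsilon=1/4$. Causal regret gives $G(\rho_g,\rho^*)=(p_1-\frac12)/12$, and target regret gives $G(\pi_g,\pi^*)=\frac23(p_1-\frac12)$. Both are positive and independent of $\lambda$, while $\mathcal E(g)\to0$ as $\lambda\downarrow0$. No constant independent of $\lambda$ can therefore work in either part.

**Disjoint Intervals.** In model (3), take $X\equiv1/2$ and replace $N$ by $\eta N$, with $0<\eta<1/2$. Then $|I_0\cup I_1|=2\eta$, $p_\perp=0$ and $p_1=\sigma(1/(2\eta))$. For $g\equiv0$, we have $\mathcal E(g)\le(1+\lambda)\log2$, while

$$
V(\rho^*)-V(\rho_g)=\frac{p_1}{2}-\frac14\ \longrightarrow\ \frac14\qquad(\eta\downarrow0).
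$$

Thus Theorem 1(i) would fail for causal regret if $U_{\max}$ were taken to be the length $2\eta$ of the union.
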